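# A SHORT PROOF OF A NON-COMPACT FAN MINIMAX THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim and Kum extended Fan's minimax theorem to functions that are upper semicontinuous and weak concavelike in the first variable, convexlike in the second, and coercive with respect to a compact set. We give a short proof of their theorem under the same hypotheses. It consists of one induction, which uses the connectedness of $[0,1]$, followed by the finite intersection property. No separation, fixed point or earlier minimax theorem is needed. We also show by an example that "convexlike" cannot be replaced by "weak convexlike".

*Mathematics Subject Classification*: Primary 49J35; Secondary 52A07, 91A05.

*Key words and phrases*: Fan's minimax theorem, Weak concavelike, Convexlike, Connectedness.

## 1. INTRODUCTION

The minimax theorem for matrix games goes back to von Neumann [14] in 1928. In 1952, Kneser [9] carried it over to convex sets of which only one is compact. A year later, Fan showed that the linear structure can be discarded. The terms in his statement are recalled in Section 2.

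**Theorem A.** [3]. *Let $X$ be a non-empty compact space and $Y$ a non-empty set. If $f:X\times Y\to\mathbb R$ is upper semicontinuous in $x$, concavelike on $X$ and convexlike on $Y$, then*

$$\sup_{x\in X}\inf_{y\in Y}f(x,y)=\inf_{y\in Y}\max_{x\in X}f(x,y).$$

In 2010, Kim and Kum [7, Theorem 2] weakened two of these assumptions. They require the concavelike inequality only at finitely many points of $Y$ at a time, and they replace the compactness of $X$ by a coercivity inequality. Their result is stated in full as Theorem 2 below.

The short proofs of such theorems that we know follow three main routes.

The first is separation. It gives the brief proof of Theorem A by Borwein and Zhuang [1], and it is the method of Jeyakumar [4] and of Kim and Kum. One constructs a convex set in a Euclidean space, applies the separation theorem, checks the signs of the resulting multipliers and normalizes them. One then returns to $Y$ through an $n$-point form of the convexlike inequality.

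The second is Kneser's reduction, by induction, to a lemma on two functions. Kneser proves that lemma by maximizing two ratios over compact level sets and comparing the maxima. Later versions of the lemma use connectedness, as in Terkelsen [13], Joó [5], Komiya [10] and Kindler [8]. These arguments play the connectedness of level sets in $X$ against a limiting argument in $Y$. See Simons [12] for the history of this idea, which he traces to Wu, and Kassay [6] for a simple proof of König's extension of Theorem A.

The third is variational. Nikaidô [11] minimizes an integral of squared deficits and computes its first variation. Calder [2] gives a recent account for continuous concave-convex functions on compact convex bodies.

In this paper we follow the second route, but replace the two-function lemma by a simpler observation. Each point $x$ determines a line over $[0,1]$, and we sort these lines by the sign of their slope. The parameters at which a line of a given kind lies strictly above a fixed level automatically form an open set. Where the two open sets meet, a rising and a falling line average to a horizontal line above that level, and this completes the inductive step.

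The induction is Kneser's, the use of connectedness comes from the works just cited, and the averaging of two lines is familiar from the graphical solution of $2\times n$ games. Our contribution is to combine them so that the multipliers, the extremal problems and all connectedness arguments in $X$ disappear. We end with an example that answers Question (i) of [7] in the negative.

## 2. PRELIMINARIES

Let $X$ and $Y$ be non-empty sets and let $f:X\times Y\to\mathbb R$. The following notions are due to Fan [3], and their weak forms are taken from [7].

**Definition 1.** The function $f$ is *convexlike on $Y$* if, for all $y_1,y_2\in Y$ and $t\in[0,1]$, some $y\in Y$ satisfies

$$f(x,y)\le (1-t)f(x,y_1)+t f(x,y_2)\qquad\text{for all }x\in X.$$

It is *weak concavelike on $X$* if, for all $a,b\in X$, $\lambda\in[0,1]$ and every finite set $F\subseteq Y$, some $x\in X$ satisfies

$$f(x,y)\ge \lambda f(a,y)+(1-\lambda)f(b,y)\qquad\text{for all }y\in F.$$

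If the second condition holds with $Y$ in place of $F$, then $f$ is *concavelike on $X$*. If the first inequality is required only on a finite subset of $X$ prescribed in advance, then $f$ is *weak convexlike on $Y$*.

Suprema and infima are taken in $[-\infty,+\infty]$, with $\sup\emptyset=-\infty$. Topological spaces need not be Hausdorff.

## 3. A SHORT PROOF OF THE NON-COMPACT MINIMAX THEOREM

We begin with a finite alternative theorem of Gordan type, in which $X$ and $Y$ carry no topology.

**Theorem 1.** *Let $X$ and $Y$ be non-empty sets, and let $f:X\times Y\to\mathbb R$ be weak concavelike on $X$ and convexlike on $Y$. Let $c\in\mathbb R$ satisfy $\sup_{x\in X}f(x,y)>c$ for every $y\in Y$. Then, for any $y_1,\dots,y_n\in Y$, there is $x\in X$ with*

$$f(x,y_i)>c\qquad\text{for } i=1,\dots,n.$$

*Proof.* The case $n=1$ is the hypothesis. Let $n\ge2$, and assume the assertion for any $n-1$ points of $Y$. Let $C$ be the set of $x\in X$ with $f(x,y_i)>c$ for $3\le i\le n$, so that $C=X$ if $n=2$. To each $x\in C$ attach the affine function

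$$\ell_x(t):=(1-t)f(x,y_1)+t f(x,y_2),\qquad t\in[0,1].$$

We seek $x\in C$ with $\ell_x(0)>c$ and $\ell_x(1)>c$. Put

$$U:=\{t\in[0,1]\mid \ell_a(t)>c\ \text{ for some } a\in C \text{ with } \ell_a \text{ non-decreasing}\},$$

$$V:=\{t\in[0,1]\mid \ell_b(t)>c\ \text{ for some } b\in C \text{ with } \ell_b \text{ non-increasing}\}.$$

These sets are open in $[0,1]$, being unions of open sets. They also cover $[0,1]$. Indeed, given $t$, the convexlike condition provides $y\in Y$ with $f(x,y)\le\ell_x(t)$ for all $x\in C$, and the induction hypothesis for $y,y_3,\dots,y_n$ provides $x\in C$ with $f(x,y)>c$.

If $0\in U$ or $1\in V$, the corresponding $a$ or $b$ is the point we seek. Otherwise $1\in U$ and $0\in V$. Since $[0,1]$ is connected, some $t$ then lies in both $U$ and $V$. Let $a$ and $b$ be the corresponding points, and choose $\lambda\in[0,1]$ so that $\lambda\ell_a+(1-\lambda)\ell_b$ has slope zero. This constant function exceeds $c$ at $t$, hence also at $0$ and $1$. Thus

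$$\lambda f(a,y_i)+(1-\lambda)f(b,y_i)>c$$

for $i=1,2$, and the same holds for $i\ge3$ because $a,b\in C$. The weak concavelike condition with $F=\{y_1,\dots,y_n\}$ now gives the required $x$. ∎

The theorem of Kim and Kum follows by compactness.

**Theorem 2.** [7, Theorem 2]. *Let $X$ be a topological space, $D$ a non-empty compact subset of $X$, and $Y$ a non-empty set. Suppose that $f:X\times Y\to\mathbb R$ satisfies*

(1) *$f$ is weak concavelike on $X$, and $f(\cdot,y)$ is upper semicontinuous for each $y\in Y$;*

(2) *$f$ is convexlike on $Y$;*

(3) $\displaystyle\inf_{y\in Y}\sup_{x\in X\setminus D}f(x,y)<\inf_{y\in Y}\sup_{x\in X}f(x,y).$

*Then*

$$\sup_{x\in X}\inf_{y\in Y}f(x,y)=\inf_{y\in Y}\sup_{x\in X}f(x,y).$$

*Proof.* Let $c$ be any real number strictly between the two sides of (3). The sets

$$A_y:=\{x\in X\mid f(x,y)\ge c\},\qquad y\in Y,$$

are closed by (1), and one of them lies in $D$ by the choice of $c$. By Theorem 1, any finitely many of them have a common point. Since $D$ is compact, they all have a common point, so $\sup_x\inf_y f(x,y)\ge c$. Letting $c$ increase to the right side of (3) gives $\sup_x\inf_y f\ge\inf_y\sup_x f$. The reverse inequality holds for every function. ∎

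**Remark 1.** The other two theorems of [7] follow as well. If $X$ is compact, take $D=X$. Then (3) holds unless $\inf_y\sup_x f=-\infty$, in which case the minimax equality is trivial. This gives [7, Theorem 3], and in particular Theorem A.

Next, assume (1) and (2), and let $c\in\mathbb R$ and $y_0\in Y$ satisfy $f(\cdot,y_0)<c$ on $X\setminus D$. Either $f(\cdot,y)\le c$ on $X$ for some $y$, or Theorem 1 applies and the argument above yields a point of $D$ lying in every $A_y$. This is [7, Theorem 1].

**Remark 2.** Both convexity hypotheses are used only in their defining two-point form, once each, so no $n$-point version such as [7, Lemma 1] is needed. The induction keeps the single level $c$ throughout and involves no ratios, maximizers or error terms. The topology of $X$ enters only in the proof of Theorem 2.

Kim and Kum asked [7, Question (i)] whether, in Theorem 2 and Theorem A, it suffices that $f$ be weak convexlike on $Y$. The following example shows that it does not.

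**Example 1.** Let

$$X:=\Big\{x\in[0,1]^{\mathbb N}\ \Big|\ \sum_{k\ge1}x_k\le1\Big\},\qquad Y:=[1,\infty),\qquad f(x,y):=x_{\lfloor y\rfloor}+\frac1y .$$

The set $X$ is convex, and it is closed, hence compact, in the product topology. Each $f(\cdot,y)$ is continuous and affine, so $f$ is concavelike on $X$.

For each $x\in X$, the function $f(x,\cdot)$ is positive and tends to $0$ at infinity. Hence, given $y_1,y_2\in Y$, $t\in[0,1]$ and finitely many points $x$, every sufficiently large $y$ satisfies

$$f(x,y)\le(1-t)f(x,y_1)+tf(x,y_2)$$

at those points. Thus $f$ is weak convexlike on $Y$.

Since $X$ contains the unit vectors, $\max_x f(x,y)=1+1/y$. So (3) holds with $D=X$, and yet

$$\sup_{x\in X}\inf_{y\in Y}f(x,y)=0<1=\inf_{y\in Y}\max_{x\in X}f(x,y).$$
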